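# Depth, Width, and Local Minima in Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**We study whether a fixed universal quantum architecture loses its bad local minima once it is deep enough. For the standard brickwork circuit, with every two-qubit gate freely trainable, we prove that it does not. On any sufficiently large ring of qubits and at every depth, the loss for learning a unitary has, for suitable targets, local minima with fidelity arbitrarily close to zero. We prove the opposite for wide layers that alternate trainable phases with one fixed mixing matrix. For almost every mixer, these networks have no bad local minima beyond a finite depth, and for the Fourier transform of prime size a polynomial depth suffices. Neither result assumes a full-rank Jacobian.**

## 1 Introduction

Quantum neural networks are circuits whose gates are trained by local optimization. Their expressive power is well understood: nearest-neighbor two-qubit gates represent every unitary at a finite depth (Barenco et al., 1995). Their training is less well understood, and shallow circuits can have exponentially many bad local minima (You & Wu, 2021; Huang et al., 2024).

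The usual remedy is depth. Experiments show that training becomes easy once the number of parameters exceeds the dimension of the unitary group (Kiani, Lloyd, & Maity, 2020; Larocca et al., 2023). The accepted explanation, which goes back to Rabitz, Hsieh, and Rosenthal (2004), applies only where the Jacobian of the circuit has full rank. Rigorous guarantees avoid the remaining, singular, points. They assume that there are none or change the parameterization (Wiedmann et al., 2025), or they follow the gradient flow of a randomized circuit (You, Chakrabarti, & Wu, 2022). In the other direction, traps are known for particular continuous-time control systems (de Fouquieres & Schirmer, 2013), and Senge (2026) reports them for a two-qubit circuit with exactly as many angles as dimensions. These results leave open whether enough depth removes all bad local minima from circuits of arbitrary local gates.

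Kawaguchi, Huang, and Kaelbling (2019) handled singular points of classical networks with the following idea. At a local minimum, the residual is orthogonal to the Jacobian. A small perturbation that preserves the output gives another local minimum, so the residual is orthogonal to the Jacobian there as well.

This letter applies that idea to quantum circuits, where the difficulty is whether such perturbations exist. For wide phase layers, we show that depth supplies enough of them to reach a point of full rank. For brickwork circuits, we construct configurations in which the perturbations that the argument needs all increase the loss. These give bad local minima at every depth.

## 2 Preliminaries

**2.1 Problem Formulation.** A circuit of depth $H$ maps parameters $\theta$ to an $N\times N$ unitary $U(\theta)$. Its width is the number of parameters per layer. With $\tau(X):=\operatorname{tr}(X)/N$, the loss for learning a target unitary $V$ is

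$$L_V(\theta):=1-|\tau(V^\dagger U(\theta))|^2. \tag{2.1}$$

Up to the factor $N/(N+1)$, this is the mean infidelity on a uniformly random input state. Local minima need not be strict, and a local minimum is *bad* if it is not global.

**2.2 Additional Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and trace norms, and $\propto$ for equality up to a phase. Suppose that the parameters are $M$ rotation angles. Let $Y_j$ be the Hermitian generator of the $j$th rotation, conjugated back to the input of the circuit. Then

$$U(\theta+\delta)=U(\theta)\,e^{i\delta_MY_M}\cdots e^{i\delta_1Y_1}=U(\theta)\,e^{iK(\delta)}, \tag{2.2}$$

where $K=K_1+K_2+O(|\delta|^3)$ and

$$K_1(\delta)=\sum_j\delta_jY_j,\qquad K_2(\delta)=\frac i2\sum_{j<l}\delta_j\delta_l[Y_l,Y_j]. \tag{2.3}$$

The linear map $K_1$ is the Jacobian.

## 3 Deep Circuits with Wide Layers

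We begin with the positive result, which shows what a bad local minimum has to avoid.

**3.1 Model and Notation.** Fix a unitary mixer $F$ of size $N\ge2$, and let

$$U(\theta):=e^{i\operatorname{diag}\theta_H}F\cdots e^{i\operatorname{diag}\theta_1}F,\qquad\theta_l\in\mathbb R^N. \tag{3.1}$$

Let $E_p$ be the projection onto the $p$th coordinate. For Hermitian $\Lambda$, define the real matrix $\Omega_F(\Lambda)_{pq}:=i\operatorname{tr}(\Lambda[E_p,FE_qF^\dagger])$, and set

$$\kappa(F):=\min\{\|\Omega_F(\Lambda)\|_*:\|\Lambda\|=1,\ \operatorname{diag}\Lambda=\operatorname{diag}(F^\dagger\Lambda F)=0\}.$$

**3.2 Theoretical Result.**

**Theorem 1.** *Suppose that $\kappa(F)>0$ and $H\ge48N^2/\kappa(F)+1$. Then every neighborhood of every $\theta$ contains a point with the same output and a surjective Jacobian. Hence, for any function $f$ on the unitary group, every local minimum of $f(U(\theta))$ is mapped to a local minimum of $f$. In particular, every local minimum of $L_V$ has zero loss, for every $V$.*

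**Corollary 1.** *For every $N$, almost every $F$ has $\kappa(F)>0$. If $N$ is prime and $F$ is the discrete Fourier transform, theorem 1 holds for $H\ge12N^{7/2}+1$.*

The proofs are in sections A.1 and A.2. If a residual $\Lambda$ is orthogonal to the Jacobian, it still correlates with the commutators of every two adjacent layers. We show that these correlations accumulate, so that the number of negative directions of $\operatorname{tr}(\Lambda K_2)$ grows linearly with depth. This yields the required perturbations. The argument is deterministic and uses the same mixer in every layer.

## 4 Deep Circuits with Local Gates

**4.1 Model and Notation.** Place an even number $n$ of qubits on a ring, so that $N=2^n$. Layer $t$ of a *brickwork circuit* applies a gate to each pair $(j,j+1)$ with $j\equiv t\pmod 2$. Every gate is an independently trainable element of $\mathrm U(4)$.

A *slot* $u$ consists of a gate and one of the nine Pauli matrices $P$ that act nontrivially on both of its qubits. Its generator is $Y_u:=U_t^\dagger PU_t$, where $U_t$ is the circuit up to and including the layer of that gate. Slots are ordered by layer, with a fixed order inside each layer.

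**4.2 Theoretical Result.** The following theorem is our main result.

**Theorem 2.** *There is an $n_0$ such that the following holds for all even $n\ge n_0$. For every depth $H\ge1$ and every nonempty open interval $\mathcal I\subseteq(0,1)$, there is a target $V$ for which the brickwork loss $L_V$ has a local minimum with value in $\mathcal I$.*

**Remark 1.** Once the circuit is deep enough to represent every unitary, the global minimum is zero, so all of these minima are bad. At any depth, those with value above $1-N^{-2}$ are bad, because $|\tau(V^\dagger PU)|^2$ averages to $N^{-2}$ over Pauli matrices $P$. They remain local minima under any continuous surjective parameterization of the gates.

The proof is in section A.4 and rests on the structure introduced next.

## 5 Deep Circuits with Locally Induced Structure

**5.1 Locked Generators.**

**Definition 1.** *Let $(Y_u)$ be $q$ linearly independent traceless Hermitian matrices. Two of them, written and indexed as $A$ and $B$, are called active, and the others idle. The family is locked if there are a traceless Hermitian $\Sigma$ with $\Sigma^2=I$, a number $\gamma>0$, and a partition $\mathcal S_A\cup\mathcal S_B$ of the idle indices with the following properties, where $c_{uvw}:=\tau(\Sigma Y_uY_vY_w)$:*

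i. *$\tau(\Sigma Y_u)=\tau(\Sigma Y_uY_v)=0$ for all $u,v$.*

ii. *$c_{ABA}=c_{BAB}=\gamma$, and every other $c_{uvw}$ with $u$ or $w$ active is zero.*

iii. *For idle $u,w$ and active $v$, $\ |c_{uvw}-\gamma\mathbf 1\{u=w\in\mathcal S_v\}|\le\gamma/(8q)$.*

Here $\Sigma$ plays the role of the residual. By condition i, it is invisible to both terms in equation 2.3. If the active generators are given small positive angles, conditions ii and iii impose a quadratic cost on every perturbation that preserves the output to leading order. This is a discrete form of the Goh and Legendre conditions for rigid curves in geometric control (Bryant & Hsu, 1993; Montgomery, 1994; Agrachev & Sachkov, 2004).

**5.2 Theoretical Result.**

**Proposition 1.** *Let $u_1,\dots,u_M$ be a sequence of indices from a locked family. Suppose that $A$ and $B$ occur alternately, $r\ge1$ times each and starting with $A$. Suppose also that exactly one $A$ and one $B$ lie between consecutive occurrences of any idle index. Let $U(\theta)=e^{i\theta_MY_{u_M}}\cdots e^{i\theta_1Y_{u_1}}$. Then for any nonempty open interval $\mathcal I\subseteq(0,1)$ and any neighborhood of zero, some $L_V$ has a local minimum in that neighborhood with value in $\mathcal I$.*

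**Proposition 2.** *For all sufficiently large even $n$, there is a brickwork circuit of even depth $T=n^{O(1)}$ with $U_T\propto I$ whose slot generators, with suitable signs, form a locked family. Moreover, $A$ precedes $B$, and every single-qubit Pauli matrix equals $\pm Y_u$ for a slot $u$ that precedes $A$.*

Proposition 1 is proved in section A.3 and proposition 2 in appendix B.

The second proposition is the main difficulty. At the identity, or at any Clifford circuit, all generators are Pauli matrices. Then $Y_uAY_u=\pm A$, and condition i contradicts condition iii. Non-Clifford rotations are therefore needed. However, canceling a rotation by its inverse repeats a generator and destroys linear independence. We cancel each rotation with 14 rotations about other axes, and we join these rotations by random Clifford circuits that create no unwanted relations.

## 6 Conclusion

We have shown that no depth removes the bad local minima of brickwork circuits, whereas a finite depth removes those of wide phase networks with a generic fixed mixer. Parameter counting and generic Jacobian rank cannot distinguish the two cases.

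The results have limitations. In theorem 2, the constant $n_0$ is not explicit, the target depends on the depth, and the basins may be very small. The theorem therefore does not say that training from a random start fails. Theorem 1 does not cover Fourier transforms of composite size, for which $\kappa=0$, and we do not claim that its depth is optimal.

## Appendix A: Proofs for Nonprobabilistic Statements

The first lemma is related to Maslov index formulas for second variations. We give a direct proof.

**Lemma 1.** *Let $Z_1,\dots,Z_H\in\mathbb C^{d\times N}$ be such that $Z_l^\dagger Z_l$ is real and $|Z_l\xi|\le|\xi|$ for real $\xi$. Let $Q$ be the real symmetric matrix with blocks $Q_{jl}=\operatorname{Im}Z_j^\dagger Z_l$ for $j\le l$. The number $\nu$ of negative eigenvalues of $Q$ satisfies*

$$\nu\ge\frac18\sum_{l<H,\ l\text{ odd}}\|Q_{l,l+1}\|_*-d.$$

**Proof.** For a complex symmetric $W$ with $\operatorname{Re}W\succ0$, let $\mu_j$ be the eigenvalues of $\operatorname{Im}W$ relative to $\operatorname{Re}W$. Define $\alpha(W):=\sum_j\operatorname{arccot}\mu_j$, with each term in $(0,\pi)$. A Schur complement $P=W/W_{11}$ also has positive definite real part, because $y^\dagger Py=x^\dagger Wx$ for $x=(-W_{11}^{-1}W_{12}y,y)$. Moreover,

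$$\alpha(W)=\alpha(W_{11})+\alpha(P). \tag{A.1}$$

Indeed, $\alpha(W)\equiv\frac\pi2\dim W-\arg\det W$ modulo $2\pi$, both sides are continuous on a convex set, and they agree for real $W$.

Take the symmetric matrix with blocks $Z_j^\dagger Z_l$ for $j\le l$, and let $W$ be its sum with $(\eta^2+i\eta)I$, where $\eta>0$. With $Z=[Z_1\cdots Z_H]$, we have $\operatorname{Re}W=\operatorname{Re}Z^\dagger Z+\eta^2I$ and $\operatorname{Im}W=Q+\eta I$. At most $\nu$ of the $\mu_j$ are negative. Since $\operatorname{Re}Z^\dagger Z$ has rank at most $2d$, at most $\nu+2d$ of them are below $1/\eta$. Thus,

$$\alpha(W)\le\pi(\nu+d)+HN\eta. \tag{A.2}$$

Fix an odd $l<H$ and eliminate the blocks before $l$. For $j\in\{l,l+1\}$, the $j$th diagonal block becomes

$$P_j=Z_j^\dagger Z_j-Z_j^\top SZ_j+(\eta^2+i\eta)I,\qquad S:=\bar Z_{<l}W_{<l}^{-1}Z_{<l}^\dagger.$$

Define the real symmetric form $\beta(x,y):=\operatorname{Re}(x^\dagger y-x^\top Sy)$ on $\mathbb C^d$. Appending any $x$ as a column after $Z_{<l}$ and taking the Schur complement shows that $\beta(x,x)\ge0$. Since $\beta(x,x)+\beta(ix,ix)=2|x|^2$, we also have $\beta(x,x)\le2|x|^2$. Direct calculation gives

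$$\operatorname{Im}x^\top Sx=\beta(x,ix),\qquad2\operatorname{Im}x^\dagger y=\beta(ix,y)-\beta(x,iy). \tag{A.3}$$

Let $b_1\ge\dots\ge b_N$ be the eigenvalues of the form $\beta(Z_j\xi,Z_j\xi)$, and put $s_j:=\sum_m\sqrt{b_m/2}$. The second identity in equation A.3 and the inequality $\|XY\|_*\le\|X\|\|Y\|_*$ give $\|Q_{l,l+1}\|_*\le s_l+s_{l+1}$.

If $b_m>0$, then on the span of the first $m$ eigenvectors, the first identity and the Cauchy-Schwarz inequality give

$$\xi^\top(\operatorname{Im}P_j)\xi\le\frac{\sqrt{2b_m}+\eta}{b_m}\,\xi^\top(\operatorname{Re}P_j)\xi.$$

We have $b/(\sqrt{2b}+\eta)\ge\sqrt{b/2}-\eta/2$, and $\arctan x\ge\pi x/4$ on $[0,1]$. The min-max principle therefore yields $\alpha(P_j)\ge\pi s_j/4-N\eta$.

By equation A.1, the joint block of $l$ and $l+1$ contributes at least $\max_j\alpha(P_j)\ge\frac\pi8\|Q_{l,l+1}\|_*-N\eta$ to $\alpha(W)$. Sum over $l$, compare with equation A.2, and let $\eta\to0$. □

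**A.1 Proof of Theorem 1.** Let $c$ be the corank of $K_1$ at $\theta$. For the first claim, we may assume $c>0$. Let $\Lambda$ be Hermitian and orthogonal to the image of $K_1$, with $\|\Lambda\|=1/2$. In an eigenbasis with eigenvalues $a_1\le\dots\le a_N$, define

$$z(X):=\big(\sqrt{2(a_q-a_p)}\,X_{pq}\big)_{p<q}.$$

For Hermitian $X,Y$, we have $|z(X)|\le\|X\|_F$ and $i\operatorname{tr}(\Lambda[Y,X])=\operatorname{Im}z(X)^\dagger z(Y)$.

Let $U_l$ be the product of the first $l$ layers. The generators $U_l^\dagger E_pU_l$ of layer $l$ are orthonormal and commute. Their images under $z$ thus form a matrix $Z_l$ as in lemma 1, and $\operatorname{tr}(\Lambda K_2(\delta))=\delta^\top Q\delta/4$. The block $Q_{l,l+1}$ is the transpose of $\Omega_F(FU_l\Lambda U_l^\dagger F^\dagger)$, whose argument satisfies both diagonal conditions in the definition of $\kappa$. Hence

$$\nu\ge\lfloor H/2\rfloor\kappa(F)/16-N^2/2\ge N^2.$$

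Since $\ker K_1$ has codimension $N^2-c$, the form $\operatorname{tr}(\Lambda K_2)$ has at least $c$ negative eigenvalues on it.

We now use a result of Agrachev and Sachkov (2004, lemma 20.8): if every nonzero linear combination of the components of a quadratic map into $\mathbb R^c$ has at least $c$ negative eigenvalues, then the map has a zero at which its derivative is surjective. Apply this to $K_2$ on $\ker K_1$, modulo the image of $K_1$. It follows that $(v,y)\mapsto K_2(v)+K_1(y)$, with $v\in\ker K_1$, has a zero with surjective derivative.

This map is the value at $s=0$ of the analytic map $s^{-2}K(sv+s^2y)$. The implicit function theorem gives points $\delta(s)\to0$ at which $K=0$ and the derivative of $K$ is surjective. This proves the first claim.

If $\theta$ is a local minimum of $f\circ U$, so is $\theta+\delta(s)$ for small $s$. There $U$ is a submersion, so $U(\theta)$ is a local minimum of $f$. Finally, a local maximum of $|\operatorname{tr}X|$ over unitaries is, after a change of phase, a local maximum of the sum of the cosines of its eigenphases. It is therefore scalar. □

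**A.2 Proof of Corollary 1.** We have $\Omega_F(\Lambda)_{pq}=2\operatorname{Im}(\bar F_{pq}(\Lambda F)_{pq})$. Consider the unitary $F=I+c\mathbf 1\mathbf 1^\top$ with $c=(i-1)/N$. If $\Omega_F(\Lambda)=0$, then $\operatorname{Im}(\bar c\Lambda_{pq})=-|c|^2r_p$ for $p\ne q$, where $r:=\operatorname{Im}\Lambda\mathbf 1$ has sum zero. The equations for $(p,q)$ and $(q,p)$ determine $\Lambda_{pq}$ from $r$, so $\dim\ker\Omega_F\le2N-1$.

By analyticity, this bound holds for almost every $F$. The kernel contains the real diagonal matrices and their conjugates by $F$. These span $2N-1$ dimensions when $F$ has no zero entry. For almost every $F$, they therefore span the kernel, and $\kappa(F)>0$.

For the Fourier transform, let $\mathsf Z$ and $\mathsf X$ be the clock and shift matrices, and let $\zeta=e^{2\pi i/N}$. Passing to the orthonormal bases $\mathsf Z^b/\sqrt N$ and $\mathsf X^a/\sqrt N$ gives

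$$\|\Omega_F(\Lambda)\|_F^2=N^{-2}\sum_{a,b}|1-\zeta^{ab}|^2\,|\operatorname{tr}(\Lambda\mathsf Z^b\mathsf X^a)|^2.$$

The squared traces sum to $N\|\Lambda\|_F^2$, and the diagonal conditions make those with $a=0$ or $b=0$ vanish. For prime $N$, all others have $|1-\zeta^{ab}|\ge4/N$. Hence $\kappa(F)\ge4N^{-3/2}$. This is a quantitative form of the known fact that Fourier matrices of prime size have zero defect (Tadej & Życzkowski, 2008). □

**A.3 Proof of Proposition 1.** Write $\theta=\epsilon\vartheta$. Associate with $\vartheta$ the path $x$ in $\mathbb R^q$ that starts at zero and whose $j$th step adds $\vartheta_j$ to coordinate $u_j$. Let $\bar\vartheta$ have idle steps zero and active steps $1,2,\dots,2,1$, and let $\bar x$ be its path. Choose $s\in(0,\pi/2)$ with $\sin^2s\in\mathcal I$, and set

$$V:=U(\epsilon\bar\vartheta)(I\cos s-i\Sigma\sin s).$$

Write $U(\epsilon\bar\vartheta)^\dagger U(\epsilon\vartheta)=e^{iK}$ with $K=\epsilon K_1+\epsilon^2K_2+\epsilon^3K_3+O(\epsilon^4)$, uniformly for bounded $\vartheta$. Condition i gives $\tau(\Sigma K_1)=\tau(\Sigma K_2)=0$. The real part of $\tau(V^\dagger U)$ is $\cos s\,\tau(\cos K)-\sin s\,\tau(\Sigma\sin K)$. Its imaginary part is $O(\epsilon^2)$, because $K$ and $\Sigma$ are traceless. Therefore,

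$$L_V(\epsilon\vartheta)=\sin^2s+\epsilon^2\cos^2s\;\tau(K_1^2)+\epsilon^3R(\vartheta)+O(\epsilon^4), \tag{A.4}$$

where $R$ is a polynomial that equals $\sin(2s)\,\tau(\Sigma K_3)$ whenever $K_1=0$.

By linear independence, $K_1=0$ exactly when $x$ and $\bar x$ have the same endpoint. In that case, $e^{iK}$ is the ordered exponential along the closed loop formed by $x$ and the reverse of $\bar x$. Put $X:=\sum_ux_uY_u$. Integrating out the first and last times in the third-order term of this exponential gives $K_3=\oint X\,dX\,X$. Thus $\tau(\Sigma K_3)=J(x)-J(\bar x)$, where by condition ii,

$$J(x)=\gamma\int(x_B^2\,dx_A+x_A^2\,dx_B)+\sum_{u,w\text{ idle}}\int x_ux_w(c_{uAw}\,dx_A+c_{uBw}\,dx_B)+J_3,$$

and $J_3$ is cubic in the idle steps.

Up to a function of the endpoint, the first integral equals $\frac12\int(x_A-x_B)^2\,d(x_A+x_B)$. For $1\le l<2r$, let $g_l$ be the value of $(-1)^{l-1}(x_A-x_B)$ after the $l$th active step. The integral is then $\frac13\sum_lg_l^3$ plus a constant. The endpoint fixes $\sum_lg_l$, and $\bar x$ has $g_l=1$ for all $l$.

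An idle coordinate is zero before its first occurrence and after its last. Let $\xi$ list the values of the idle coordinates between consecutive occurrences. Each such value persists through one $A$ step and one $B$ step, whose reference lengths lie in $[1,2]$. By condition iii, the second term of $J$, evaluated with these lengths, is at least $\gamma|\xi|^2-4q\cdot\frac\gamma{8q}|\xi|^2$. Consequently, on $\{K_1=0\}$,

$$J(x)-J(\bar x)\ge\gamma\sum_l(g_l-1)^2+\frac\gamma2|\xi|^2-O(|\vartheta-\bar\vartheta|^3).$$

On this affine space, $(g,\xi)$ determines $\vartheta$. Hence $R>0$ on its intersection with a sufficiently small sphere around $\bar\vartheta$.

By equation A.4 and compactness, $L_V>\sin^2s$ on the entire sphere once $\epsilon$ is small. The value at the center is exactly $\sin^2s$. The minimum over the ball is therefore attained in its interior, and its value tends to $\sin^2s$ as $\epsilon\to0$. □

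**A.4 Proof of Theorem 2.** First let $H=rT$, and take $r$ copies of the circuit in proposition 2 as a base point. By the inverse function theorem, a gate near its base value $g^0$ has a locally unique, smooth representation

$$e^{i\phi}(k_1\otimes k_2)\Big(\prod_Pe^{i\theta_PP}\Big)g^0,$$

where $k_1,k_2\in\mathrm{SU}(2)$ are near $I$ and $P$ runs over the nine slots. Working forward through the layers, absorb each $k_1\otimes k_2$ into the next layer. Write each single-qubit gate left at the end as three Pauli rotations.

This defines a continuous map from nearby circuits to angles $\theta$. It preserves the loss and has a continuous right inverse. Thus, local minima in $\theta$ sufficiently close to zero give local minima of the brickwork circuit.

By equation 2.2, the generators of $\theta$ are $r$ copies of the locked family, followed by the $3n$ single-qubit Pauli matrices. The last sentence of proposition 2 shows that this sequence satisfies the hypotheses of proposition 1, which proves the claim for $H=rT$.

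For general $H$, choose $rT\ge H$ and freeze the last $rT-H$ layers at the local minimum. Absorbing their product into $V$ gives a local minimum at depth $H$ with the same value. □

## Appendix B: Proofs for Probabilistic Statements

Pauli matrices modulo phases form the symplectic space $\mathbb F_2^{2n}$, on which Clifford circuits act through $\mathrm{Sp}:=\mathrm{Sp}(2n,\mathbb F_2)$. A matrix is *supported* on a set of Pauli matrices if it lies in their span. An event is *negligible* if it has probability $e^{-\Omega(n)}$. We discard only polynomially many such events.

A *random layer* applies $\Gamma:=\mathrm{SWAP}\cdot\mathrm{CZ}$ to each of its pairs, followed by independent uniform single-qubit Clifford gates. Part i of the next lemma is the familiar light-cone property of dual-unitary circuits (Bertini, Kos, & Prosen, 2019). Part iii is a diameter argument in the manner of Diaconis and Saloff-Coste (1993).

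**Lemma 2.** *Consider a sequence of random layers, and compare slots by propagating them to a common layer.*

i. *Distinct slots at most $n/4$ layers apart give distinct Pauli matrices. If three slots within $n/4$ layers anticommute and have product $\propto I$, then the earliest two lie in the same layer.*

ii. *A slot propagated forward or backward through at least $n/8$ layers takes any given value with negligible probability.*

iii. *There is an even $T_0$ with $n\le T_0=O(n^8)$ such that a product of at least $T_0$ layers takes each value in $\mathrm{Sp}$ with probability $(1\pm0.1)/|\mathrm{Sp}|$.*

**Proof.** The gate $\Gamma=\Gamma^{-1}$ maps $ZI,XI,YI$ to $IZ,ZX,ZY$, and acts symmetrically on the other input. An outward-moving edge of a Pauli matrix therefore advances one site per layer. After $\Delta\le n/4$ layers, a slot occupies $\Delta+1$ consecutive gates and is nontrivial on both end gates. This proves the first claim of part i.

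For the second, suppose that one slot is strictly earliest, and propagate all three to the last layer. The second slot cannot reach both end gates of the first. The third must occupy an end gate that the second misses, so these two commute.

For part ii, follow an edge, say a right edge, for $\lfloor n/8\rfloor$ layers. Condition on all single-qubit gates that do not act on it. At each step after the first, it leaves a $Z$ behind with probability $2/3$, independently. These emitted matrices propagate to matrices with distinct leftmost sites, so the result determines all the emissions. Each value thus has probability at most $(2/3)^{\lfloor n/8\rfloor-1}$. Further layers act bijectively.

For part iii, a layer acts on $\ell^2(\mathrm{Sp})$ as a unitary followed by the projection $\Pi$ that averages over single-qubit gates. On mean-zero functions, three layers have the same norm as $\Pi_2\Pi\Pi_1$, where $\Pi_1,\Pi_2$ average over the conjugates of the single-qubit group by the two types of $\Gamma$ layer. These three groups contain the single-qubit gates and $e^{i\pi Z_jX_{j+1}/4}$ for every $j$. Hence every element of $\mathrm{Sp}$ is a product of $O(n^3)$ of their elements.

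If a mean-zero unit vector $f$ has $|\Pi_2\Pi\Pi_1f|^2=1-\delta$, it is within $3\sqrt\delta$ of a fixed vector of each group. Every element of $\mathrm{Sp}$ then moves it by $O(n^3\sqrt\delta)$. Its average over $\mathrm{Sp}$ is zero, so $\delta=\Omega(n^{-6})$. The claim follows from $|\mathrm{Sp}|\le2^{4n^2}$. □

**B.1 Prescribed Pauli Matrices.** Let $k:=\lfloor n/20\rfloor$. Any commutation pattern among $8k+2$ independent Pauli matrices can be realized, using matrices of the form $X_i\prod_{j<i}Z_j^{\omega_{ij}}$. We take two commutative groups $\mathcal Z,\mathcal Z'$ with $4k$ generators each, and two further generators $P_0,P_0'$. Let $\mathcal G$ be the group that all of these generate.

Split the generators of $\mathcal Z$ into $k$ blocks of four, and let $P_j$ be the first generator in block $j$. Call the 15 nonempty products within a block its *axes*. Their sum is $16\Pi-I$ for a projection $\Pi$, so

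$$\prod_{z\text{ an axis of the block}}e^{i\pi z/8}\propto I. \tag{B.1}$$

This identity is known from circuit optimization (Amy & Mosca, 2019). Let $P_0$ anticommute with $P_1,\dots,P_k$ and commute with all other generators. Make the same definitions with primes, and put

$$A:=P_0\prod_{j=1}^ke^{i\pi P_j/4},\qquad B:=P_0'\prod_{j=1}^ke^{i\pi P_j'/4}.$$

Both are Hermitian Clifford unitaries.

For $z\in\mathcal Z'$, let $\varphi(z)$ be the product of those $P_j$ that anticommute with $z$. Then $zAz\propto A\varphi(z)$. Choose the commutation pattern between $\mathcal Z$ and $\mathcal Z'$ uniformly at random. Apart from a negligible event, distinct axes $z$ have distinct $\varphi(z)$, each with at least $k/4$ factors. The same holds with primes exchanged, and the commutation matrix of $(P_j)_{j\ge1}$ with $(P_j')_{j\ge1}$ has rank at least $k/2$. Fix such a pattern.

The matrix $A$ has $2^k$ Pauli coefficients of modulus $2^{-k/2}$, in distinct cosets of $\mathcal Z'$. Conjugation by a unitary supported on $\mathcal Z'$ preserves the norm on each such coset. Conjugation by $B$ sends at most $2^{k/2}$ of the terms into any one coset of $\mathcal Z$, by the rank condition. This gives two facts:

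- **(F1)** If $D$ is a unitary supported on $\mathcal Z'$, every Pauli coefficient of $DAD^\dagger$ has modulus at most $2^{-k/2}$.
- **(F2)** If $O$ is a unitary supported on one coset of $\mathcal Z$, then $|\tau(BAB\,O)|\le2^{-k/4}$.

**B.2 The Random Circuit.** Place *stations* every $3T_0$ layers around a cycle of length $T=6T_0(15k+2)$. The stations at times $0$ and $T/2$ are unlabeled. Those in the first half are labeled, in order, by $P_1,\dots,P_k$, then $P_0$, then the other $14k$ axes of $\mathcal Z$. The second half is labeled in the same way with primes. At each labeled station, fix one slot of its layer, called an *anchor*.

At each station, independently choose a frame $C_t\in\mathrm{Sp}$ uniformly, subject to pulling the anchor back to its label if it has one. Fill the interval between consecutive stations with random layers conditioned to carry one frame to the next. This defines $C_t$ for every $t$. Choose unitary representatives, adjusting the last layer by a Pauli matrix so that $C_T\propto C_0$. For a slot with matrix $P$ in layer $t$, we also write $u$ for $C_t^\dagger PC_t$, with the sign that makes each anchor equal to its label.

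At each anchor labeled by an axis $z$, insert the corresponding rotation by $\pi/8$ into its gate. The circuit becomes $U_t=C_tD_tC_0^\dagger$, where $D_t$ is the product of the factors $e^{i\pi z/8}$ inserted up to and including layer $t$. By equation B.1, $D_t$ is supported on $\mathcal Z$ in the first half and on $\mathcal Z'$ in the second, and $U_T\propto I$. After a common conjugation by $C_0$, which does not affect definition 1,

$$Y_u=D_t^\dagger uD_t.$$

The generators of the anchors are thus the axes, $A$, and $B$. Every $Y_u$ is a Hermitian unitary supported on the coset $u\mathcal Z\mathcal Z'$.

**Lemma 3.** *Statements i and ii hold apart from a negligible event, and statement iii always holds:*

i. *No nonanchor lies in $\mathcal G$. If distinct nonanchors satisfy $uw\in\mathcal G$, then $Y_uY_w\propto Y_e$ for an anchor $e$, and $u,w,e$ lie in the same half.*

ii. *Every single-qubit Pauli matrix at time zero propagates to a slot in the first $n$ layers.*

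iii. *Fix slots $u,w$, and let $\mathcal B(u)$ be a set of Pauli matrices of density at most $\rho$ that depends only on the value of $u$. Then $\mathbb P(w\in\mathcal B(u),\ w\notin\mathcal G\cup u\mathcal G)\le10\rho$. The same holds with $u$ omitted.*

**Proof.** Fix $u,w$. In each interval containing one of them, delete a third that contains neither. Attach each slot to the station on its side of the deleted part. By lemma 2iii, the joint law of the station frames and the remaining layers of these intervals has density at most $(1.1/0.9)^2<2$ with respect to the law in which the layers are unconditioned. We work under the latter law.

Propagate $u,w$ to their stations, obtaining $p_u,p_w$. Let $p_0$ be the Pauli matrix of the anchor at the station of $w$. Call $w$ *tied* if $p_w\in\langle p_0,p_u\rangle$. Here we omit $p_0$ if there is no anchor, and omit $p_u$ if the stations differ.

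If $w$ is not tied, Witt's extension theorem shows that, given the layers and the value of $u$, the value of $w$ is uniform on at least $4^n/4-4\ge4^n/5$ elements. A tied $w$ lies in $\mathcal G\cup u\mathcal G$, so statement iii follows. It also follows that an untied $w$ lies in $\mathcal G\cup u\mathcal G$ with negligible probability.

For a nonanchor $w$ distinct from $u$, lemma 2i and 2ii make the ties $p_w\propto p_0$ and $p_w\propto p_u$ negligible. With $u$ omitted, this proves the first claim of statement i. The only remaining tie is $uw\propto e$, where $e$ is the anchor at the common station. If these three slots span more than $n/4$ layers, the first or last is at least $n/8$ layers from the others, and lemma 2ii makes the relation negligible.

Otherwise, lemma 2i applies. If the three slots anticommute, either $u$ and $w$ lie in the same layer or neither lies in a layer before that of $e$. In both cases they have the same $D_t$. If the slots commute, the rotation at $e$ affects neither of them. Hence $Y_uY_w\propto Y_e$ in every case.

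For statement ii, a single-qubit Pauli matrix either becomes a slot at the next gate or remains on one qubit. From the second layer on, the latter has probability $1/3$. □

**B.3 Proof of Proposition 2.** For every slot $w$ in the second half, define $G_w:=Y_wAY_w$. This matrix is supported on $\mathcal A:=P_0\mathcal Z\mathcal Z'$. Let $\eta:=2^{-k/8}$, and let $z$ range over the identity and all axes.

*Step 1: probabilistic estimates.* Apart from a negligible event, the following hold:

- **(P1)** $|\tau(G_wO)|\le\eta$ if $w$ is a nonanchor and $O$ is a product of at most four anchor generators.
- **(P2)** $|\tau(G_wY_uAY_uz)|\le\eta$ if $w$ is a nonanchor and $wu\notin\mathcal G$.
- **(P3)** $\tau(G_wY_uAY_uz)=0$ if $w$ is an axis of $\mathcal Z'$ and $u$ is a nonanchor in the first half.

For the first two, write $\tau(G_wO)=\tau(wA'wO')$ with $A'=D_tAD_t^\dagger$ and $O'=D_tOD_t^\dagger$. For a uniformly random Pauli matrix $w$ and a fixed unitary $O$, the mean squared modulus is $\sum_P|\tau(PA')|^2|\tau(PO')|^2$. By F1, this is at most $2^{-k}$. Markov's inequality and lemma 3iii prove P1 and P2.

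For P3, at the layer of $u$ the matrix $D_tAD_t^\dagger$ is $P_0$ times a product of factors $e^{\pm i\pi y/4}$, where each $y$ is an axis of $\mathcal Z$. Hence $Y_uAY_u\propto Ah(u)$, where $h(u)$ is the product of those $y$ that anticommute with $u$. For uniform $u$, the block components of $h(u)$ are independent, and each is trivial with probability at least $1/16$. The trace vanishes unless $h(u)\propto\varphi(w)z$, which requires at least $k/4-1$ specified blocks to be nontrivial. Lemma 3iii proves P3.

Fix an outcome satisfying lemma 3i, lemma 3ii, P1 to P3, and their counterparts with the halves exchanged.

*Step 2: near orthogonality.* Let $\mathcal E$ consist of the matrices $hA$ and $Ah$, where $h$ is a product of at most two axes. We claim that for every $w$ in the second half,

$$|\tau(G_wO)|\le\eta\quad(O\in\mathcal E),\qquad|\tau(G_wY_uAY_v)-\mathbf 1\{u=v=w\}|\le\eta, \tag{B.2}$$

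where either $u,v$ are idle or $u=v=B$. The case $u=v=w$ is immediate, so exclude it.

First suppose that the matrix multiplying $G_w$ involves only anchors. If $w$ is a nonanchor, use P1. If $w=B$, or if $w$ is an axis and the matrix is $BAB$, use F2.Otherwise $G_w\propto A\varphi(w)$, and the other matrix is a product of $A$ and at most two axes. It equals $A$ times a Pauli matrix, up to phase. For that Pauli matrix to lie in $\mathcal Z$, the axes must all lie in $\mathcal Z$ or be two copies of one axis $y\in\mathcal Z'$. It then involves at most two blocks or equals $\varphi(y)$ with $y\ne w$. In either case it differs from $\varphi(w)$, and the trace is zero.

Now suppose that $u$ or $v$ is a nonanchor. The trace vanishes unless $uv\in\mathcal Z\mathcal Z'$. By lemma 3i, both are then nonanchors, and $Y_v\propto Y_uz$, where $z=I$ if $u=v$ and $z$ is an axis from their half otherwise. There are four cases:

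1. If $w$ is an anchor and $u$ is in the second half, apply P1 to $G_u$ with $O=zG_w$.
2. If $w$ is an anchor and $u$ is in the first half, apply P3, or F2 when $w=B$.
3. If $w$ is a nonanchor and $wu\notin\mathcal G$, apply P2.
4. If $w$ is a nonanchor and $wu\in\mathcal G$, then $z\in\mathcal Z'$ and $Y_wzY_w=\pm z$. For $w=u$, the trace is $\propto\tau(z)=0$. Otherwise $Y_wY_u\propto Y_e$, and the trace is $\propto\tau(G_ezA)$, which was bounded above.

This proves equation B.2.

*Step 3: the residual.* Each element of $\mathcal E$ is $A$ times a Pauli matrix, up to phase. Thus $\mathcal E$ contains an orthonormal basis of its span for the inner product $\tau(X^\dagger Y)$, and this span is closed under adjoints. Subtract from $\sum_wG_w$ its projection onto the span. By equation B.2, the correction has norm at most $n^{O(1)}\eta$.

After rescaling by $1\pm n^{O(1)}\eta$, we obtain a Hermitian $\Lambda_A$ that is supported on $\mathcal A$ and satisfies

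$$\Lambda_A\perp\mathcal E,\qquad\tau(\Lambda_ABAB)=1,\qquad\tau(\Lambda_AY_uAY_v)=\mathbf 1\{u=v\in\mathcal S_A\}+O(n^{O(1)}\eta)$$

for idle $u,v$. Here $\mathcal S_A$ is the set of idle slots in the second half. Exchanging the halves gives $\mathcal S_B$ and a matrix $\Lambda_B$ supported on $\mathcal A':=P_0'\mathcal Z\mathcal Z'$. Put $\Lambda:=\gamma(\Lambda_A+\Lambda_B)$, with $\gamma>0$ small enough that $\|\Lambda\|\le1$.

We check the three conditions of definition 1 with $\Lambda$ in place of $\Sigma$, using lemma 3i and the symmetry between the halves.

- A product of at most two generators that is supported on $\mathcal A$ is proportional to an element of $\mathcal E$. This gives condition i.
- For idle $u,v$, the products $Y_uY_vA$ and $AY_uY_v$ are either proportional to elements of $\mathcal E$ or supported outside $\mathcal A\cup\mathcal A'$. Products of two active generators and one idle generator are supported outside $\mathcal A\cup\mathcal A'$. Products of three active generators equal $A$, $B$, $ABA$, or $BAB$. This gives condition ii.
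- For idle $u,v$, the product $Y_uAY_v$ is never supported on $\mathcal A'$. Since $q=n^{O(1)}$, the estimate for $\Lambda_A$ gives condition iii for large $n$.

It remains to make the residual an involution. There are $4^n/|\mathcal G|$ Pauli matrices that anticommute with $P_0,P_0'$ and commute with $\mathcal Z,\mathcal Z'$. Products of at most three slots, including the empty product, lie in at most $(q+1)^3$ cosets of $\mathcal G$. Since $|\mathcal G|\le2^{0.4n+2}$, one of these matrices, $P_*$, lies in none of the cosets. Define

$$\Sigma:=\Lambda+P_*\sqrt{I-\Lambda^2}.$$

Because $P_*$ anticommutes with $\Lambda$, the matrix $\Sigma$ is Hermitian and $\Sigma^2=I$. The added term is supported on $P_*\mathcal G$, so it changes none of the traces above, and $\tau(\Sigma)=0$.

Finally, lemma 3i and the definitions of the anchors give $\tau(Y_uY_v)=0$ for distinct slots, so the generators are linearly independent. Lemma 3ii gives the assertion about single-qubit Pauli matrices. □
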